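# A Short Proof of the Asymptotic Normality of Sequential Density Estimators

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

Let $X=(X_1,X_2,\dots)$ be a sequence of independent random vectors in $\mathbb R^p$ with common density $f$. Let $N(t)$, $t>0$, be positive integer-valued random variables on the same probability space. They may depend on $X$ in any way and need not be stopping times.

A recursive kernel estimator of $f(x)$ can be updated one observation at a time, so it is natural to use it with a random sample size. Carroll [6] and Stute [13] proved asymptotic normality of sequential density estimators when the rescaled sample size tends to a constant. Isogai [7] (see also [8]) allowed the limit to be an arbitrary positive random variable $\theta$. His estimator is $f_{N(t)}(x)$, where

$$f_n(x)=\sum_{j=1}^n a_j\beta_{jn}K_j(x,X_j)+\beta_{0n}K(x),\tag{1.1}$$

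$$K_j(x,y)=h_j^{-p}K\Big(\frac{x-y}{h_j}\Big),\qquad a_j=\frac aj,\qquad \beta_{mn}=\prod_{j=m+1}^n(1-a_j).\tag{1.2}$$

Here $0<a\le1$, the kernel $K$ is a bounded integrable real Borel function, and the bandwidths $h_n>0$ decrease to $0$. This note gives a short, self-contained proof of Isogai's theorem, whose hypotheses are listed in §2.

The difficulty is the dependence between $\theta$ and the data. For sums of independent variables, constant $\theta$ was treated by Anscombe [2], discrete $\theta$ by Rényi [11], and general $\theta$ by Blum, Hanson and Rosenblatt [5] and Mogyoródi [10]. The established method has three parts:

1. Strengthen the central limit theorem to a mixing one.
2. Partition the range of $\theta$ into cells, and control the oscillations of the sums on each cell.
3. Refine the partition.

Versions of this method appear in [1], [3], [4, §17] and, recently, [14, Theorem 3.9]. The proof in [7] discretizes $\theta$ twice. It also relies on a mixing lemma from [5], and on the discrete case and several estimates from Isogai's earlier work.

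Our proof uses no mixing theorem, no partition and no separate discrete case. We approximate $\theta$ by a variable that is *exactly independent* of all but a negligible initial part of the sample. This produces an index $M$ with $N(t)/M\to1$ on which we can simply condition. The ordinary central limit theorem and Kolmogorov's inequality then finish the proof.

The ingredients are classical. Kolmogorov's inequality is used as in [2] and [11]. Approximating by finitely many coordinates and discarding an initial segment is the usual way to prove mixing [4, §16]; here the approximation is applied to $\theta$ itself. The randomization in Lemma 1 is the standard transfer construction [9, Ch. 6], and the weighted sums $W_n$ used for the estimator appear in [7]. Lemma 2 is a result of a known type (compare [5], [14]). The contribution is its direct proof, for which I know no earlier source, and the resulting proof of the theorem.

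## §2. Main result

The hypotheses of [7] are as follows.

**Condition K.**

- (K1) $\int K(u)\,du=1$, $\ \int\|u\|^2|K(u)|\,du<\infty$, and $\int u_iK(u)\,du=0$ for $i=1,\dots,p$.
- (K2) $\|u\|^p|K(u)|\to0$ as $\|u\|\to\infty$.

**Condition H.** As $n\to\infty$:

- (H1) $nh_n^p\uparrow\infty$.
- (H2) $n^{1-2a}h_n^p\to0$.
- (H3) $n^{1-2a}h_n^p\sum_{j\le n}j^{2a-2}h_j^{-p}\to\beta$ for some constant $\beta>0$.
- (H4) $(n^{1-2a}h_n^p)^{3/2}\sum_{j\le n}j^{3a-3}h_j^{-2p}\to0$.
- (H5) $(n^{1-2a}h_n^p)^{1/2}\sum_{j\le n}j^{a-1}h_j^2\to0$.
- (H6) For each $\varepsilon>0$ there is $\delta>0$ such that $|h_n/h_m-1|<\varepsilon$ whenever $|n/m-1|<\delta$.

For example, the Gaussian kernel satisfies Condition K. The bandwidths $h_n=n^{-r/p}$ with $\max\{p/(p+4),1-2a\}<r<1$ satisfy Condition H, with $\beta=(2a+r-1)^{-1}$.

**Definition 1.** The class $\mathcal M$ consists of the twice continuously differentiable functions on $\mathbb R^p$ whose second partial derivatives are bounded.

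**Definition 2.** The family $N(t)$ satisfies *Condition A* if there are positive constants $\tau(t)\to\infty$ and a random variable $\theta$ with $P(0<\theta<\infty)=1$ such that

$$N(t)/\tau(t)\to\theta\quad\text{in probability as }t\to\infty.$$

**Remark 1.** Nothing further is assumed about $\theta$. It may depend on the whole sequence $X$ and on other randomness as well.

We write $\Rightarrow$ for convergence in law.

**Theorem.** *Assume* (K1), (H1)–(H3) *and* (H5). *Let $f\in\mathcal M$, and let $N(t)$ satisfy Condition A. Then, at every $x$ with $f(x)>0$,*

$$\big(N(t)h_{N(t)}^p\big)^{1/2}\big(f_{N(t)}(x)-f(x)\big)\Rightarrow\mathcal N(0,\sigma^2(x))\qquad(t\to\infty),$$

*where $\sigma^2(x)=a^2\beta f(x)\int K^2(u)\,du$.*

**Remark 2.** This contains the theorem of [7], which also assumes (K2), (H4) and (H6).

The application to confidence intervals given in [7] follows at once. Fix $\alpha\in(0,1)$ and define $D>0$ by $\Phi(D)-\Phi(-D)=1-\alpha$, where $\Phi$ is the standard normal distribution function.

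**Corollary.** *Assume the hypotheses of the Theorem and* (H6). *Put $\nu=\max\{1,\lfloor\tau(t)\theta\rfloor\}$. If $d(t)>0$ and $d(t)^2\nu h_\nu^p\to\sigma^2(x)D^2$ in probability, then*

$$P\{|f_{N(t)}(x)-f(x)|\le d(t)\}\to1-\alpha.$$

*Proof.* Since $N(t)/\nu\to1$ in probability, (H6) gives $d(t)(N(t)h_{N(t)}^p)^{1/2}\to\sigma(x)D$ in probability. Apply the Theorem and Slutsky's lemma. ∎

## §3. Examples of stopping rules

These examples illustrate Condition A and are not needed for the proof.

**1. Fixed-width rules** (see [6], [7]). Take $h_n=n^{-r/p}$ with $0<r<1$, and fix $b>0$. Stop at the first $n\ge n_0$ for which $nh_n^p\ge(bt)^2f_n(x)$. Suppose that, almost surely, $f_n(x)>0$ for all $n\ge n_0$ and $f_n(x)\to f(x)>0$. Comparing the stopping inequality at $N(t)$ and $N(t)-1$ gives Condition A, with $\theta=1$ and $\tau(t)=\{(bt)^2f(x)\}^{1/(1-r)}$.

**2. Two-stage rules** (after Stein [12]). Take a pilot sample of size $k=k(t)\to\infty$ with $k=o(\tau(t))$. Compute a positive statistic $T_k$ from it, and put $N(t)=k+\lfloor\tau(t)T_k\rfloor$. Condition A holds if $T_k$ has a positive finite limit in probability.

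In the second example the sample size is independent of everything observed after the pilot sample. The idea of the next section is that every index satisfying Condition A can be replaced by an asymptotically equivalent one with this property.

## §4. Proof of the theorem

Besides Slutsky's lemma, characteristic functions and regular conditional distributions, we use three textbook facts (see [9]).

- **Lévy's theorem.** If $V$ is bounded and measurable with respect to $\sigma(\bigcup_k\mathcal F_k)$, where the $\sigma$-fields $\mathcal F_k$ increase, then $E[V\mid\mathcal F_k]\to V$ a.s.
- **Kolmogorov's inequality.** Partial sums $S_i$ of independent centered variables satisfy $P(\max_{i\le n}|S_i|>\lambda)\le ES_n^2/\lambda^2$ for $\lambda>0$.
- **Lindeberg's theorem, bounded case.** If, in addition, the $j$th summand is bounded in absolute value by a constant $b_j$, and $\max_{j\le n}b_j/(ES_n^2)^{1/2}\to0$, then $S_n/(ES_n^2)^{1/2}\Rightarrow\mathcal N(0,1)$.

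Condition A is assumed throughout, and we often omit the argument $t$. Note that $N\to\infty$ in probability. Condition A and the limit laws to be proved depend only on the law of $(X,\theta,N(t))$ for each separate $t$. We may therefore use any realization of these laws.

**Lemma 1.** *In a suitable realization there are positive random variables $\theta_k\to\theta$ a.s. such that $\theta_k$ is independent of $(X_j)_{j>k}$ for each $k$.*

*Proof.* For a real random variable $V$ and a random element $Z$, let $F(y\mid z)$ be a regular conditional distribution function of $V$ given $Z$. Put $Q(u\mid z)=\inf\{y:F(y\mid z)\ge u\}$ for $0<u<1$. Then $Q(u\mid z)\le y$ if and only if $u\le F(y\mid z)$. Hence $Q$ is measurable, and $(Z,Q(\xi\mid Z))$ has the law of $(Z,V)$ whenever $\xi$ is uniform on $(0,1)$ and independent of $Z$.

Take uniform variables $\xi,\xi'$ such that $X,\xi,\xi'$ are independent. Generate $\theta$ from $X$ and $\xi$ in the way just described, and then each $N(t)$ from $(X,\theta)$ and $\xi'$. This preserves the required laws and makes $\theta$ a function of $(\xi,X)$. By Lévy's theorem,

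$$\theta_k=-\log E\big[e^{-\theta}\mid\xi,X_1,\dots,X_k\big]$$

has the stated properties. ∎

**Lemma 2.** *Let $U_j$ be a Borel function of $X_j$ with mean zero and finite variance. Put $W_n=U_1+\dots+U_n$ and $w_n=(EW_n^2)^{1/2}$, with $W_0=w_0=0$. Suppose that*

(i) *$w_n\to\infty$ and $W_n/w_n\Rightarrow\mathcal N(0,1)$;*

(ii) *$w_n/w_m\to1$ whenever $m\to\infty$ and $n/m\to1$.*

*Then, under Condition A, $W_N/w_N\Rightarrow\mathcal N(0,1)$.*

For the finitely many $n$ with $w_n=0$, quotients by $w_n$ may be defined arbitrarily.

*Proof.* Let $l=\lceil\sqrt\tau\,\rceil$, and let $k$ be the largest integer with $w_k^2\le w_l$. These integers are nonrandom. As $t\to\infty$ we have $k\to\infty$ and $w_k/w_l\to0$, so $k<l$ for large $t$. With $\theta_k$ from Lemma 1, set

$$M=l+\lfloor\tau\theta_k\rfloor.$$

Then $M\ge l$, and **$M$ is independent of $(U_j)_{j>k}$**. Since $M/\tau\to\theta$ a.s., we have $N/M\to1$ in probability. By (ii),

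$$w_N/w_M\to1\quad\text{in probability}.\tag{4.1}$$

It therefore suffices to find the limit law of

$$\frac{W_N}{w_M}=\frac{W_k}{w_M}+\frac{W_M-W_k}{w_M}+\frac{W_N-W_M}{w_M}.\tag{4.2}$$

*The first term* tends to $0$ in probability, because $E|W_k/w_M|\le w_k/w_l$.

*The second term*, given $M=m$, has the unconditional law of $(W_m-W_k)/w_m$. Its characteristic function at $s$ thus differs from $e^{-s^2/2}$ by at most

$$\sup_{m\ge l}\big|Ee^{is(W_m-W_k)/w_m}-e^{-s^2/2}\big|\le|s|\frac{w_k}{w_l}+\sup_{m\ge l}\big|Ee^{isW_m/w_m}-e^{-s^2/2}\big|.$$

This tends to $0$ by (i), so the second term converges in law to $\mathcal N(0,1)$.

*The third term* tends to $0$ in probability. To see this, fix $\varepsilon>0$ and $0<\delta<1$. For $m\ge l$ put

$$J_m=\{n:|w_n^2-w_m^2|\le\delta w_m^2\},\qquad B_m=\Big\{\max_{n\in J_m}|W_n-W_m|>\varepsilon w_m\Big\}.$$

The set $J_m$ is a finite interval of integers containing $m$. Kolmogorov's inequality, applied forwards and backwards from $m$, gives $P(B_m)\le2\delta/\varepsilon^2$.

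For large $t$ we have $w_k^2<(1-\delta)w_l^2$. Then every $J_m$ lies to the right of $k$, so $B_m$ is independent of $M$. By (4.1),

$$P(|W_N-W_M|>\varepsilon w_M)\le P(N\notin J_M)+\sum_{m\ge l}P(M=m)P(B_m)\le o(1)+\frac{2\delta}{\varepsilon^2}.$$

Since $\delta$ is arbitrary, the left side tends to $0$. The lemma follows from (4.1), (4.2) and Slutsky's lemma. ∎

**Proof of the Theorem.** Write $\sigma=\sigma(x)>0$ and $Y_j=K_j(x,X_j)$. The letter $C$ denotes constants that do not depend on the indices.

*Reduction to a sum.* Formula (1.1) is equivalent to the recursion

$$f_n(x)=(1-a_n)f_{n-1}(x)+a_nY_n,\qquad f_0(x)=K(x).$$

Let $g_n=c\prod_{j=2}^n(1-a/j)^{-1}$ for $n\ge1$, and let $g_0=(1-a)g_1$. Since $-\log(1-a/j)=a/j+O(j^{-2})$, we can choose $c>0$ so that $g_n\sim n^a$. As $g_n(1-a_n)=g_{n-1}$, the recursion telescopes to

$$g_n\big(f_n(x)-f(x)\big)=W_n+r_n.\tag{4.3}$$

Here $W_n=\sum_{j\le n}U_j$, and

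$$U_j=a_jg_j(Y_j-EY_j),\qquad r_n=g_0\big(K(x)-f(x)\big)+\sum_{j\le n}a_jg_j\big(EY_j-f(x)\big).$$

*Bias and variance.* Since $f\in\mathcal M$, Taylor's formula gives

$$f(x-hu)=f(x)-h\,u\cdot\nabla f(x)+O(h^2\|u\|^2)$$

uniformly in $h$ and $u$. Integrate this against $K$ and against $K^2$. By (K1) and the boundedness of $K$,

$$EY_j=f(x)+O(h_j^2),\qquad h_j^p\,EY_j^2=f(x)\int K^2(u)\,du+O(h_j).$$

These give the first relation below. Summing it, with (H2) and (H3), gives the second:

$$EU_j^2\sim\frac{\sigma^2}{\beta}\,j^{2a-2}h_j^{-p},\qquad w_n^2=EW_n^2\sim\sigma^2n^{2a-1}h_n^{-p}\to\infty.\tag{4.4}$$

By (4.4) and (H5), $r_n=O\big(1+\sum_{j\le n}j^{a-1}h_j^2\big)=o(w_n)$. Also $\sigma_n:=(nh_n^p)^{1/2}w_n/g_n\to\sigma$. For large $n$, (4.3) therefore reads

$$(nh_n^p)^{1/2}\big(f_n(x)-f(x)\big)=\sigma_n\frac{W_n}{w_n}+\rho_n,\tag{4.5}$$

with *nonrandom* sequences $\sigma_n\to\sigma$ and $\rho_n\to0$.

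*The hypotheses of Lemma 2.* Since $K$ is bounded, $|U_j|\le b_j:=Cj^{a-1}h_j^{-p}$. By (4.4) and (H1),

$$b_j/w_j=O\big((jh_j^p)^{-1/2}\big)\to0.$$

As $w_n$ increases to infinity, it follows that $\max_{j\le n}b_j/w_n\to0$. Lindeberg's theorem gives (i).

Next, (4.4) shows that $EU_j^2\le Cw_j^2/j$ for large $j$. So for large $m$ and all $n\ge m$,

$$0\le w_n^2-w_m^2\le Cw_n^2\,\frac{n-m}{m}.$$

This gives (ii), after exchanging $m$ and $n$ when $n<m$.

Lemma 2 now yields $W_N/w_N\Rightarrow\mathcal N(0,1)$. Since $N\to\infty$ in probability, $\sigma_N\to\sigma$ and $\rho_N\to0$ in probability. Putting $n=N$ in (4.5) proves the Theorem. ∎
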